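# Robust Traceability Beyond Marginals: One Reference Sample and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork, Smith, Steinke, Ullman and Vadhan (FOCS 2015) showed that, for suitable product populations, an attacker with one reference sample can detect a member of a dataset of size $n$ from any accurate release of about $n^2$ one-way marginals. For those statistics, stopping this weak attacker costs nearly as much as differential privacy. We determine the binary classes for which one reference sample allows tracing at *every* sample size.

For every class of infinite Littlestone dimension, every $n$ and every $\delta>0$, we construct a prior on populations and an attack with one reference sample and false positive rate $\delta$. Except with small constant probability, a learner either exceeds a small constant error or has a training example identified. The learner may be improper and may know both the prior and the attack. We obtain the same conclusion for releasing the counting queries of the class with any error below $1/2$, and for releasing one approximate median over a large enough domain. Together with known private algorithms, this shows that a countable binary class is traceable at every sample size exactly when it cannot be learned with differential privacy.

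Our populations are specially constructed and use domains of tower size. For thresholds such domains are unavoidable. The equivalence does not extend to all tasks. We give tasks for which differential privacy needs arbitrarily many samples, and yet, under every prior, some accurate mechanism on $n$ samples defeats all attackers with $o(n/\log n)$ reference samples and false positive rate $o(1/n)$.

## 1 Introduction

When differential privacy rules out an analysis, can an attacker who knows almost nothing actually find someone in the data? Differential privacy protects against an adversary who knows every record but one. Its impossibility results are therefore open to the objection that a realistic attacker could be stopped much more cheaply.

For one-way marginals, this objection was answered by Dwork, Smith, Steinke, Ullman and Vadhan [DSSUV15], building on the genomic attack of Homer *et al.* [HSR+08] and on fingerprinting codes [BS98, Tar08, BUV14]. Their attacker sees the released statistics, the target's record, and one other record from the same population. It succeeds against every accurate mechanism, in nearly the whole range where differential privacy is impossible.

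That attack needs about $n^2$ attributes that vary independently. A fixed class of finite VC dimension, such as thresholds on a line or halfspaces in the plane, contains only boundedly many. Yet these two classes cannot be learned privately from any finite sample [BNSV15, ALMM19]. The obstruction is infinite Littlestone dimension, which characterizes the failure of private learning [ALMM19, BLM20]. The proofs of this impossibility compare neighboring datasets or use a tracer that holds a secret key. They leave open whether a learner could defeat an attacker who has one reference sample and no key.

We show that it cannot.

- Every class of infinite Littlestone dimension has a prior under which one reference sample suffices to trace every learner with small constant error, and every release of its counting queries with error below $1/2$.
- Tracing does not require many statistics. Over a large enough ordered domain, one number between the minimum and maximum of the population is enough.
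- These results do not follow from a general principle. Other tasks can be arbitrarily hard for differential privacy and still resist attackers with almost $n$ reference samples.

### 1.1 Model and Assumptions

**Populations and Mechanisms.** A *population* is a finitely supported distribution on records. A *task* says which populations are admissible and which outputs are accurate for each. A population $\mathcal P$ is drawn from a prior $\mathcal D$, and then $x_1,\dots,x_n,y,z$ are drawn independently from $\mathcal P$. The mechanism outputs $q=\mathcal M(x_1,\dots,x_n)$. It may be randomized and computationally unbounded.

**The Attacker.** The attacker $\mathcal A$ receives a target record, the output $q$, and the reference sample $z$. It answers IN or OUT. We call a task *$(n,\delta,\eta)$-traceable* if there are a prior on admissible populations and a deterministic attacker with the following properties.

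- *Soundness:* For every population in the prior and every fixed $q$, we have $\mathbb P[\mathcal A(y,q,z)=\mathrm{IN}]\le\delta$.
- *Completeness:* For every mechanism,
$$\mathbb P[\,q\text{ is accurate, and }\mathcal A(x_i,q,z)=\mathrm{OUT}\text{ for all }i\in[n]\,]\le\eta.$$

The mechanism is chosen last, so it knows $\mathcal D$ and $\mathcal A$. The notion is meaningful when $\delta\ll1/n$.

**The Tasks.** Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$.

- *Learning $\mathcal H$ to error $\alpha$.* Records are points labeled by some member of $\mathcal H$. An accurate output is any function $h:\mathcal X\to\{\pm1\}$ with population error at most $\alpha$.
- *Releasing $\mathcal H$ to error $\alpha$.* Records are points of $\mathcal X$. An accurate output estimates $\mathbb P_{x\sim\mathcal P}[h(x)=1]$ within $\alpha$ for every $h\in\mathcal H$.
- *Finding an interior point in $[D]$.* An accurate output is a point of $[D]$ between the minimum and maximum of the support of $\mathcal P$. Any nontrivial approximate median qualifies.

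The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ is the supremum of the depths of complete binary trees, with nodes labeled by points and sibling edges labeled $\pm1$, in which every branch is consistent with a member of $\mathcal H$. We write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

### 1.2 Our Results

**Theorem 1 (Main).** *For every $\eta\in(0,1)$ there is an integer $C$ such that the following holds for all $n\le N$. If $\mathrm{Ldim}(\mathcal H)\ge\mathrm{tow}(CN)$, then learning $\mathcal H$ to error $2^{-15}\eta$ is $(n,2/N,\eta)$-traceable.*

The error does not depend on $n$ or $N$. For the other two tasks, any nontrivial accuracy is enough.

**Theorem 2 (Medians and Counting Queries).** *For every $\eta\in(0,1)$ there is an integer $C$ such that the following holds for all $n\le N$.*

1. *If $D\ge\mathrm{tow}(CN)$, then finding an interior point in $[D]$ is $(n,1/N,\eta)$-traceable.*
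2. *If $\mathrm{Ldim}(\mathcal H)\ge\mathrm{tow}(CN)$ and $\alpha<1/2$, then releasing $\mathcal H$ to error $\alpha$ is $(n,1/N,\eta)$-traceable.*

Known private algorithms supply the converse.

**Corollary 3 (Characterization).** *For a countable class $\mathcal H$ on a countable domain, the following are equivalent.*

1. *$\mathrm{Ldim}(\mathcal H)=\infty$.*
2. *For some $\alpha>0$, learning $\mathcal H$ to error $\alpha$ is $(n,\delta,1/10)$-traceable for all $n$ and all $\delta>0$.*
3. *For some $\alpha>0$, releasing $\mathcal H$ to error $\alpha$ is $(n,\delta,1/10)$-traceable for all $n$ and all $\delta>0$.*

Thus, replacing differential privacy by protection against this attacker makes no additional class learnable, even if the learner is designed for the particular prior and attack.

**One Sample Is Necessary.** An attacker with no reference sample and $\delta\ll1/n$ can be evaded on any class of finite VC dimension, at the usual nonprivate sample size (Proposition 16).

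**Domain Size Needed.** For thresholds on $[D]$, put $u=\log^*D$. Our attacks have false positive rate $O(1/u)$, so they are meaningful for all $n=o(u)$. Differential privacy with parameters $(1,1/n^2)$ is achievable with $n=O(u\log^2u)$ [CLNSS23]. For thresholds, therefore, one reference sample reaches the limit set by differential privacy up to polylogarithmic factors in $n$.

**Other Tasks.** The next theorem shows that some restriction on the task is needed. Here the attacker receives independent reference samples $\vec z=(z_1,\dots,z_m)$.

**Theorem 4 (Separation).** *For all integers $m\ge1$, $n\ge10m$ and $K\ge1$, there is a task with the following properties.*

1. *No $(1,1/(10K))$-differentially private mechanism on $K$ samples is accurate with probability $1/2$ on every admissible population.*
2. *For every prior, even one whose records carry arbitrary extra attributes, there is a mechanism on $n$ samples that is accurate with probability at least $1-1/n$ and satisfies, for every attacker,*
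$$\sum_{i\in[n]}\mathbb P[\mathcal A(x_i,q,\vec z)=\mathrm{IN}]\le e\,n\cdot\mathbb P[\mathcal A(y,q,\vec z)=\mathrm{IN}]+O\!\left(\frac{m\log n}{n}\right).$$

*The implied constant is absolute.*

**Scope.** Our attacks are impossibility results. Their populations are artificial, the attack on learners is inefficient, and they guarantee only one traced member. For general classes the equivalence is qualitative, and we do not claim that the two sample complexities are close. We leave open whether Theorem 1 extends to every error below $1/2$.

### 1.3 Description of the Attack

The difficulty is that whatever the reference sample tells the attacker, the mechanism hears $n$ times. If every record contained a tracing key, the mechanism could run the attack and choose an output that passes. If only a $1/n$ fraction of records contained it, the attacker would rarely have it.

We put in each record a copy of the key with a few random bits erased. In the code we use, tracing any given output depends on reading $N$ particular bits of the key, so one fresh copy is enough. Making the attack accuse an absent person requires reproducing a long block exactly, and $n$ copies are not enough for that. Every interior point accuses someone, so it must accuse a member. This gives Theorem 2.

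A hypothesis is harder to trace than a point. We choose a secret branch of a binary tree, and examples are nodes of the branch labeled by its next turn. We would like to measure how far down the hypothesis knows the branch, and trace that depth as an interior point. But the attacker does not know the branch, and the learner can fill its hypothesis with decoys.

We therefore add noisy copies of the branch to the records. We also cut the branch into segments, each much longer than all earlier ones together. A hypothesis then predicts only a short list of candidates for each segment, and one fresh noisy copy filters out the decoys. The learner can use its own noisy copies to appear to know a segment that none of its examples reaches. If it does, the inner product test of [DSSUV15] identifies a record whose noise it used. The two tests together cover every learner.

### 1.4 Comparison with Previous Work

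- The model and the inner product test come from [DSSUV15]. Lemma 12 is a Bayesian form of the fingerprinting argument used there and in [Tar08, BUV14]. Their attack applies to natural populations and has a much better dependence on the false positive rate. Ours applies to classes where high-dimensional marginals are unavailable.
- The recursion in Section 2.1 is a variant of the interior point fingerprinting code of Bun, Nissim, Stemmer and Vadhan [BNSV15], whose tracer holds a secret key. Our addition is that tracing survives when the tracer has one partly erased key and the mechanism has many.
- Alon *et al.* [ALMM19] proved that private learning needs $\Omega(\log^*\mathrm{Ldim})$ samples. Fioravanti *et al.* [FHMST24] extended this using Ramsey theory and a reduction from the interior point problem to learning on a tree. Recent work gives sharper bounds and characterizations of private sample complexity [DS26, ST26, YDL27]. In particular, Stemmer and Tsfadia [ST26] decode a search problem from an arbitrary predictor, using a decoder that knows the target concept. These results concern differential privacy. At small constant error, Theorem 1 gives the $\log^*$ bound against an attacker with one reference sample.
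- Haghifam, Smith and Ullman [HSU25] prove lower bounds on the number of reference samples for Gaussian mean estimation, under particular priors. Theorem 4 uses a less natural task but holds under every prior.
- Voitovych *et al.* [VHA+25] show that VC classes can be learned while exposing few examples, even to a tracer that knows the population. One should therefore not expect to trace a constant fraction of the dataset in our setting.

## 2 Tracing from a Single Number

Throughout Sections 2 and 3, fix $n\le N$ and $\eta\in(0,1)$, and set
$$\xi=\frac{\eta}{10N},\qquad s=\frac{\xi}{N},\qquad b=\lceil2s^{-N}\ln(1/\xi)\rceil.$$

### 2.1 A Code with a Leaky Key

A *block* is a string of $b$ bits. Let $V_1$ be the set of blocks. For $r\ge2$, let $V_r$ be the set of strings of $|V_{r-1}|-1$ blocks. Reading strings as binary numbers identifies $V_r$ with $\{0,\dots,|V_r|-1\}$. Since $|V_r|\le2^{|V_{r-1}|^2}$, we have $|V_N|\le\mathrm{tow}(O_\eta(N))$.

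The *key* consists of independent uniform strings $w^r\in V_r$ for $r\in[N]$. For $r\ge2$ define two maps.

- For $v\in V_r$, let $\lambda_r(v)\in V_{r-1}$ be the number of initial blocks on which $v$ agrees with $w^r$.
- For $j\in V_{r-1}$, let $\pi_r(j)\in V_r$ consist of the first $j$ blocks of $w^r$, followed by zeros.

Set $c_r^r=w^r$, and $c_i^r=\pi_r(c_i^{r-1})$ for $i<r$. The *codewords* are $c_i=c_i^N$. Each $\pi_r$ is nondecreasing and bounded by $w^r$, so
$$c_1^r\le\dots\le c_r^r=w^r.$$

To trace $v\in V_N$, set $v^N=v$ and $v^{r-1}=\lambda_r(v^r)$. Let $\mathrm{Tr}(v)=r+1$, where $r$ is the largest index with $v^r>w^r$. If there is no such index, let $\mathrm{Tr}(v)=1$. In particular, $\mathrm{Tr}(v)\in[N]$ whenever $v\le c_N$.

A *sketch* $\sigma$ is a copy of the key in which each bit is erased independently with probability $s$. The first bit where $v^r$ and $w^r$ differ determines both their order and $\lambda_r(v^r)$. Define $\mathrm{Tr}_\sigma$ by the same procedure as $\mathrm{Tr}$, using at each level the first *unerased* differing bit. If there is none, the two strings are treated as equal.

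### 2.2 Security Analysis

**Lemma 5 (One Sketch Can Trace).** *For every key and every $v\in V_N$, we have $\mathbb P_\sigma[\mathrm{Tr}_\sigma(v)\ne\mathrm{Tr}(v)]\le\xi$.*

*Proof.* At each level with $v^r\ne w^r$, mark the first differing bit. At most $N$ bits are marked. If none is erased, the two computations agree at every level. The failure probability is at most $Ns=\xi$. □

**Lemma 6 (Many Sketches Cannot Frame).** *Fix $i\in[N]$. Suppose $v$ is computed by a randomized procedure from $(c_j)_{j\ne i}$ and $N$ independently erased sketches. Then*
$$\mathbb P[v\ge c_1\text{ and }\mathrm{Tr}(v)=i]\le\xi.$$

*Proof.* We find a block $B$ of the key that $v^i$ must reproduce on this event.

Suppose $i\ge2$. Then $\mathrm{Tr}(v)=i$ implies $\lambda_i(v^i)>w^{i-1}$. Let $B$ be block number $w^{i-1}+1$ of $w^i$. If that block does not exist, the event is impossible. Otherwise $v^i$ must contain $B$ at the same position.

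Suppose $i=1$, and let $B=w^1$. On the event, $v^r\le w^r$ for all $r$. If $r\ge2$ and $c_1^r\le v^r\le w^r$, then $v^r$ shares the first $c_1^{r-1}$ blocks of $w^r$, because both endpoints do. Hence $v^{r-1}\ge c_1^{r-1}$. Starting from $v\ge c_1$ and descending gives $w^1=c_1^1\le v^1\le w^1$. Thus $v^1=B$.

Now condition on the whole key except $B$, which remains uniform. For $j>i$, the codeword $c_j$ does not involve $w^i$. For $j<i$, it involves only the first $c_j^{i-1}\le w^{i-1}$ blocks of $w^i$. So all the given codewords are fixed. The map $v\mapsto v^i$ is also fixed, since it uses only $w^{i+1},\dots,w^N$.

The procedure must therefore guess $B$ from its sketches. Each bit is erased in all of them with probability $s^N$, independently of the others. The guess is correct with probability at most $(1-s^N/2)^b\le\xi$. □

We will use the two lemmas in the following form.

**Proposition 7.** *Let $i_1,\dots,i_n\in[N]$ be independent of the key and the erasures, and let $\sigma_1,\dots,\sigma_n,\sigma$ be independently erased sketches. If $v$ is computed by a randomized procedure from $(i_k,c_{i_k},\sigma_k)_{k\in[n]}$, then*
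$$\mathbb P\big[c_1\le v\le c_N\text{ and }\mathrm{Tr}_\sigma(v)\notin\{i_1,\dots,i_n\}\big]\le(N+1)\xi.$$

*Proof.* Condition on the indices. If $v\le c_N$, then $\mathrm{Tr}(v)\in[N]$. By Lemma 6, the probability that $v\ge c_1$ and $\mathrm{Tr}(v)$ is an absent index in $[N]$ is at most $N\xi$. Given the key, $\sigma$ is independent of $v$, so Lemma 5 adds at most $\xi$. □

### 2.3 Medians and Counting Queries

We use a result of Shelah and Hodges, in the form given in [ALMM19, Theorem 3].

**Fact 8.** *If $\mathrm{Ldim}(\mathcal H)\ge2^D$, there are points $t_1,\dots,t_D$ and functions $h_1,\dots,h_D\in\mathcal H$ such that $h_j(t_i)=1$ exactly when $i\le j$.*

*Proof of Theorem 2.* Order all triples $(v,i,\sigma)$ by their first component $v\in V_N$, breaking ties in a fixed way. There are at most $\mathrm{tow}(O_\eta(N))$ triples, so we may identify them with an initial part of $[D]$.

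The prior chooses a key. The resulting population is the distribution of $(c_i,i,\sigma)$, where $i$ is uniform in $[N]$ and $\sigma$ is a fresh sketch. Figure 1 gives the attack.

> 1. If $q$ is not one of the triples, output OUT. Otherwise let $v$ be its first component.
> 2. Read the sketch $\sigma$ from $z$.
> 3. Output IN if the index of $y$ equals $\mathrm{Tr}_\sigma(v)$, and OUT otherwise.
>
> **Figure 1:** The attack $\mathcal A(y,q,z)$ on an interior point

The index of a fresh $y$ is uniform and independent of $z$, which gives soundness $1/N$. If $q$ is an interior point, then $c_1\le v\le c_N$. Proposition 7 gives completeness error at most $(N+1)\xi\le\eta$. This proves the first part.

For the second part, place this population on the points of Fact 8. The release estimates its distribution function $F(j)=\mathbb P[h_j(x)=1]$. The attacker takes the smallest $j$ whose estimate is at least $1/2$ and applies Figure 1, answering OUT if there is no such $j$. If all errors are below $1/2$, then $j$ exists, $F(j)>0$, and $F(j-1)<1$, where $F(0)=0$. So $j$ is an interior point, and the first part applies. □

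## 3 Tracing from an Arbitrary Hypothesis

We now prove Theorem 1. We use Hoeffding's inequality in this form: a sum of $k$ independent variables in $[-1,1]$ exceeds its mean by $t$ or more with probability at most $e^{-t^2/2k}$.

### 3.1 The Population and the Attack

For each $j\in V_N$, define
$$L_0=\lceil2^{14}N^2\ln(1/\xi)\rceil,\qquad L_j=L_0+1024\sum_{j'<j}L_{j'}.$$
Let $d=\sum_jL_j$, and split $[d]$ into consecutive *segments* $I_0,I_1,\dots$ of these lengths. Since $L_j\ge(j+1)L_0$,
$$\sum_je^{-L_j/512}\le\xi.\tag{1}$$
When $f\in\{\pm1\}^{I_j}$, inner products with $f$ are taken over $I_j$.

The prior chooses a key and, independently, a uniform $p\in[-1,1]^d$. Let $\mathcal B_p$ be the product distribution on $\{\pm1\}^d$ with mean $p$. The prior also chooses a *branch* $\omega\sim\mathcal B_p$. A record of the resulting population is generated as follows.

1. Choose an index $i$ uniformly from $[N]$, and a depth $t$ uniformly from $I_{c_i}$.
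2. With probability $\eta/2$, take the *blank tag* $\tau=(i,\bot)$. Otherwise take $\tau=(i,\sigma,a,a')$, where $\sigma$ is a fresh sketch and $a,a'\sim\mathcal B_p$ are fresh and independent.
3. Output the point $(\omega_{<t},\tau)$ with label $\omega_t$.

**Embedding in $\mathcal H$.** For a sign string $u$, let $\nu(u)=\sum_tu_t2^{-t}$. The sign of $\nu(\omega)-\nu(\omega_{<t})$ is $\omega_t$. Hence a point $(u,\tau)$ of the population has label $1$ exactly when $\nu(u)<\nu(\omega)$.

Order all possible points by $\nu(u)$, break ties in a fixed way, and add a dummy first point. Every population is then labeled by a threshold in this order. We have $d\le L_0\cdot1025^{|V_N|}$, so there are at most $\mathrm{tow}(O_\eta(N))$ points. By Fact 8, we may identify them with points of $\mathcal X$ so that every population is admissible. The tags are thus part of the points, and the learner sees them in full.

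**What a Hypothesis Predicts.** Let $\zeta=2^{-14}$. For a hypothesis $h$, let $\Lambda_j(h)$ be the set of restrictions to $I_j$ of strings $g\in\{\pm1\}^{I_0\cup\dots\cup I_j}$ such that, for some $i\in[N]$,
$$\big|\{t\in I_j:h(g_{<t},(i,\bot))\ne g_t\}\big|\le\zeta L_j.$$
We evaluate $h$ only on blank tags so that this list does not depend on the reference sample.

**Lemma 9.** *For every $h$ and $j$, we have $|\Lambda_j(h)|\le e^{L_j/512}$.*

*Proof.* The string $g$ is determined by $i$, its part before $I_j$, and the set of positions in $I_j$ where $h$ errs. By the definition of $L_j$, there are at most $N2^{\sum_{j'<j}L_{j'}}\le e^{L_j/1024}$ choices for the first two. There are at most $(e/\zeta)^{\zeta L_j}\le e^{L_j/1024}$ choices for the third. □

> 1. If $z$ has a blank tag, output OUT. Otherwise read $\sigma,a,a'$ from its tag.
> 2. Let $J$ be the largest $j$ for which some $f\in\Lambda_j(h)$ has $\langle f,a\rangle\ge L_j/4$. Let $f$ be the first such string in $\Lambda_J(h)$. If there is no such $j$, output OUT.
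> 3. If the index of $y$ equals $\mathrm{Tr}_\sigma(J)$, output IN.
> 4. If the tag of $y$ contains a vector $\tilde a$ with $\langle f,\tilde a-a'\rangle\ge L_J/(32N)$, output IN. Otherwise output OUT.
>
> **Figure 2:** The attack $\mathcal A(y,h,z)$ on a hypothesis

### 3.2 Soundness Analysis

**Proposition 10 (Soundness).** *For every population in the prior and every fixed $h$, we have $\mathbb P[\mathcal A(y,h,z)=\mathrm{IN}]\le2/N$.*

*Proof.* Condition on $z$ having a nonblank tag, and on its components $\sigma$ and $a$. This fixes $J$ and $f$. Step 3 accepts with probability at most $1/N$.

In Step 4, the vectors $\tilde a$ and $a'$ are independent samples from $\mathcal B_p$. The score is a sum of $2L_J$ independent signs and has mean zero. It reaches the threshold with probability at most $\exp(-L_J/(4096N^2))\le\xi$. There are at most two choices of $\tilde a$, and $2\xi\le1/N$. □

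### 3.3 Correlation Analysis

Fix a learner, and let $h$ be its output. For the analysis, generate the components $\sigma,a,a'$ of the reference sample whether or not its tag is blank. Define $J$ and $f$ from $h$ and $a$ as in Step 2. Events that mention $J$ include the requirement that it exists.

First, the true branch passes the filter, and no candidate fits $a$ much better than it fits $a'$.

**Lemma 11.** *With probability at least $1-2\xi$, the following hold for all $j$:*

1. *$\langle\omega|_{I_j},a\rangle\ge L_j/4$.*
2. *$\langle g,a-a'\rangle\le L_j/8$ for every $g\in\Lambda_j(h)$.*

*Proof.* Over the choice of $p$ as well, the signs $\omega_ta_t$ are independent with mean $\mathbb E[p_t^2]=1/3$. So the first claim fails at $j$ with probability at most $e^{-L_j/288}$.

Given the population and $h$, the vectors $a$ and $a'$ are independent samples from $\mathcal B_p$. A fixed $g$ violates the second claim with probability at most $e^{-L_j/256}$. By Lemma 9, that claim fails at $j$ with probability at most $e^{-L_j/512}$. Sum both bounds using (1). □

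Let $i_1,\dots,i_n$ be the indices in the dataset, and put $c_{\max}=\max_kc_{i_k}$. Let $a^1,\dots,a^R$ be all the vectors in the dataset's tags, so $R\le2N$. The next lemma handles a learner that appears to know more of the branch than its examples reveal.

**Lemma 12.** *Except with probability $\xi$, if $J>c_{\max}$ then*
$$\sum_{k\in[R]}\langle f,a^k-a'\rangle\ge2\langle f,a\rangle-3\langle f,a-a'\rangle-\frac{L_J}{16}.$$

*Proof.* First condition on the key, the learner's coins, and the indices, depths, sketches and blank flags of the dataset. These are independent of $p$, and the coordinates $t\in[d]$ remain independent of one another. Next condition on $a$, on $a^1,\dots,a^R$, and on the part of $\omega$ revealed by the dataset. Now $h$, $J$ and $f$ are fixed.

Suppose $J>c_{\max}$. The dataset reveals no coordinate of $\omega$ in $I_J$. For $t\in I_J$, we have therefore observed exactly $R+1$ signs with mean $p_t$. The prior on $p_t$ is uniform. By Laplace's rule of succession, the signs $a'_t$ for $t\in I_J$ are conditionally independent with means
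$$\mu_t=\frac{a_t+\sum_ka_t^k}{R+3}.$$
Substituting $\sum_ka^k=(R+3)\mu-a$ on $I_J$ gives
$$\sum_k\langle f,a^k-a'\rangle=2\langle f,a\rangle-3\langle f,a-a'\rangle-(R+3)\langle f,a'-\mu\rangle.$$
Since $R+3\le5N$, Hoeffding's inequality shows that $(R+3)\langle f,a'-\mu\rangle$ exceeds $L_J/16$ with conditional probability at most $\exp(-L_J/(12800N^2))\le\xi$. □

### 3.4 Completeness Analysis

**Proposition 13 (Completeness).** *For every learner, the probability that $h$ has error at most $2^{-15}\eta$ and no member is flagged is at most $\eta$.*

*Proof.* The value $J$ can be generated from $(i_k,c_{i_k},\sigma_k)_{k\in[n]}$ without further access to the key. Indeed, sample $p$, $\omega$ and $a$, complete the $n$ records, run the learner, and carry out Step 2, returning an arbitrary value if $J$ does not exist. Thus Proposition 7 applies with $v=J$.

Exclude the event that $z$ has a blank tag, and the failure events of Proposition 7 and Lemmas 11 and 12. Their total probability is at most $\eta/2+(N+4)\xi\le\eta$. Suppose now that $h$ has error at most $2^{-15}\eta=\zeta\eta/2$.

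Blank tags have probability $\eta/2$, so the error of $h$ conditional on a blank tag is at most $\zeta$. For some $i$, the same bound holds conditional on the tag $(i,\bot)$. Then $\omega|_{I_{c_i}}\in\Lambda_{c_i}(h)$. By Lemma 11, $J$ exists and $J\ge c_i\ge c_1$.

If $J\le c_{\max}$, then $c_1\le J\le c_N$. By Proposition 7, Step 3 flags a member.

If $J>c_{\max}$, then Lemmas 11 and 12 give
$$\sum_{k\in[R]}\langle f,a^k-a'\rangle\ge\frac{L_J}{2}-\frac{3L_J}{8}-\frac{L_J}{16}=\frac{L_J}{16}.$$
Hence $R\ge1$, and some term is at least $L_J/(32N)$. The member holding that vector passes the test in Step 4. □

Propositions 10 and 13 prove Theorem 1.

## 4 Limits of Tracing

### 4.1 Private Mechanisms, and Attackers with No Reference

Recall that $\mathcal M$ is $(\varepsilon,\delta_0)$-differentially private if $\mathbb P[\mathcal M(x)\in S]\le e^\varepsilon\mathbb P[\mathcal M(x')\in S]+\delta_0$ for all events $S$ and all datasets $x,x'$ that differ in one record. The following consequence is standard.

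**Lemma 14.** *If $\mathcal M$ is $(\varepsilon,\delta_0)$-differentially private, then every attacker, even one that knows the population, satisfies*
$$\mathbb P[\mathcal A(x_i,q,\vec z)=\mathrm{IN}]\le e^\varepsilon\,\mathbb P[\mathcal A(y,q,\vec z)=\mathrm{IN}]+\delta_0.$$

*Proof.* In the mechanism's input, replace $x_i$ by a fresh sample. The attacker's view then has the distribution of $(y,q,\vec z)$. Apply the privacy inequality and average. □

The next fact follows from [GGKM21, Theorem 1.1 and Corollary 1.2]. Their release guarantee is stated for the sample, and passes to the population by uniform convergence.

**Fact 15.** *Let $\mathcal H$ be a countable class of finite Littlestone dimension on a countable domain, and let $\alpha>0$. For all large $n$, there are $(1,1/n^2)$-differentially private mechanisms that learn and release $\mathcal H$ to error $\alpha$ with probability at least $9/10$.*

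*Proof of Corollary 3.* If the dimension is infinite, apply Theorems 1 and 2 with $N\ge\max\{n,2/\delta\}$. If it is finite, use the mechanisms of Fact 15. By Lemma 14, $(n,\delta,1/10)$-traceability would imply $8/10\le en\delta+1/n$. This is false for large $n$ and $\delta=1/n^2$. □

**Proposition 16.** *Let $\mathcal H$ be a countable class of finite VC dimension, let $\alpha>0$, and let $n$ be large enough in terms of $\alpha$ and that dimension. For every prior and every attacker with no reference sample and soundness $\delta$, some learner has error at most $\alpha$ and no flagged member with probability at least $9/10-n\delta$.*

*Proof.* The learner searches for a consistent $h\in\mathcal H$ with $\mathcal A(x_i,h)=\mathrm{OUT}$ for all $i$. By soundness, the target concept qualifies with probability at least $1-n\delta$. By the VC theorem, with probability at least $9/10$ every consistent member of $\mathcal H$ has error at most $\alpha$. □

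### 4.2 A Task That Needs Many Reference Samples

We prove Theorem 4. The task is to output the sum of two symbols of a secret codeword. If the attacker is very uncertain about the secret, this sum looks uniform. Otherwise the mechanism can recover the secret and give an answer that depends on no individual.

Let $\ell$ be a multiple of $20$, sufficiently large in terms of $n$ and $K$. Set
$$M=20K\ell,\qquad G=2^{\ell/4},\qquad\gamma=2^{-\ell/10}.$$
The first property below is the usual sampling property of a randomness extractor [Zuc97].

**Lemma 17.** *There is a map $E:\{0,1\}^M\times[G]\to\{0,1\}^\ell$ with the following properties.*

1. *For every $S\subseteq\{0,1\}^\ell$, all but at most $2^\ell$ strings $\theta$ satisfy $\big|\mathbb P_u[E(\theta,u)\in S]-|S|/2^\ell\big|\le\gamma$, where $u$ is uniform.*
2. *For uniform $\theta$ and any $r\le K+2$ distinct positions, each value of $(E(\theta,u_1),\dots,E(\theta,u_r))$ has probability at most $2\cdot2^{-r\ell}$.*

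*Proof.* Choose $E$ uniformly. For fixed $S$, each $\theta$ violates the inequality independently with probability at most $2e^{-2\gamma^2G}\le2^{-2M}$. A union bound over $S$ and over sets of $2^\ell$ strings shows that the first property fails with probability at most $2^{(1-M)2^\ell}$.

The second property consists of at most $2^M$ constraints. Each says that a binomial variable with mean at least $2^{M/2}$ is at most twice its mean. By the Chernoff bound, each fails with probability at most $\exp(-2^{M/2}/3)$. For large $\ell$, the total failure probability is below one. □

**The Task.** For a secret $\theta$, a record is $(u,E(\theta,u),g,g(\theta))$. Here the *position* $u$ is uniform in $[G]$, and $g:\mathbb F_2^M\to\mathbb F_2^{6\ell}$ is an independent uniform linear map. We call $E(\theta,u)$ the record's *symbol*. A population is admissible if its records have this distribution for some $\theta$ once any extra attributes are dropped. An output is accurate if it equals $E(\theta,u)\oplus E(\theta,u')$ for some $u\ne u'$.

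*Proof of Theorem 4, Part 1.* Take $\theta$ uniform, with no extra attributes. Condition on the $K$ sampled positions, and fix two distinct positions $u,u'$ outside them. The symbols at all these positions occupy at most $3K\ell$ bits.

We use the leftover hash lemma with side information [DORS08]. It says that if $\theta$ is uniform on $M$ bits and $Y$ is a function of $\theta$ with $k$ bits, then a uniform linear hash of $\theta$ to $k'$ bits is within statistical distance $2^{-(M-k-k')/2}$ of uniform, jointly with $Y$ and the hash function. So replacing the dataset's $6K\ell$ hash bits by uniform bits changes probabilities by at most $2^{-\ell}$.

After this replacement, Lemma 17(2) shows that the output equals $E(\theta,u)\oplus E(\theta,u')$ with probability at most $2\cdot2^{-\ell}$. Hence the real output is represented by some pair of unsampled positions with probability at most $3G^22^{-\ell}=3\cdot2^{-\ell/2}$.

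Consider an attacker who knows $\theta$, finds the first pair representing $q$, and flags records with either position. Its false positive rate is at most $2/G$. By Lemma 14, a $(1,1/(10K))$-differentially private mechanism is accurate with probability at most
$$3\cdot2^{-\ell/2}+\frac{2eK}{G}+\frac1{10}<\frac12.\qquad\square$$

*Proof of Theorem 4, Part 2.* Fix a prior. For a tuple $W$ of $m+1$ records, including their extra attributes, let $\Gamma(W)$ be the set of secrets whose posterior probability given $W$ exceeds $2^{-3\ell}$. Then $|\Gamma(W)|\le2^{3\ell}$. Call $W$ *informed* if $\Gamma(W)$ contains the true secret. Put
$$L=\left\lfloor\frac{n-2}{m+2}\right\rfloor\ge\frac{n}{8m},\qquad\phi(c)=\frac1{1+n^3e^{-c}}.$$

> 1. From $x_3,\dots,x_n$, form $L$ disjoint groups. Each consists of a tuple $W$ of $m+1$ records and one checking record.
> 2. In each group, keep the secrets in $\Gamma(W)$ that agree with the checking record's hash value. Let $c$ count the groups in which some secret is kept.
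> 3. If $c\ge1$, then with probability $\phi(c)$ *switch*: take the first kept secret $\theta'$ and output $E(\theta',1)\oplus E(\theta',2)$.
> 4. If no switch occurred, output the XOR of the symbols of $x_1$ and $x_2$.
>
> **Figure 3:** A mechanism that resists $m$ reference samples

We analyze an ideal version that knows $\theta$. It lets $c$ count the informed groups, and switches to $E(\theta,1)\oplus E(\theta,2)$ with probability $\phi(c)$, even if $c=0$. A wrong secret passes a check with probability $2^{-6\ell}$. The two versions can thus be coupled to agree except with probability $n2^{-3\ell}+\phi(0)\le2n^{-3}$. The ideal version is accurate unless $x_1$ and $x_2$ have the same position, which proves the accuracy claim.

For $i\ge3$, changing $x_i$ changes $c$ by at most one. This changes both $\phi(c)$ and $1-\phi(c)$ by a factor of at most $e$. As in Lemma 14, $x_i$ is flagged with at most $e$ times the probability that $y$ is.

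Now let $i\in\{1,2\}$. Write $W=(x_i,\vec z)$ in the member experiment and $W=(y,\vec z)$ in the nonmember experiment. The population, $W$ and the switch decision have the same joint distribution in both. We compare the experiments in three cases.

*A switch occurs.* The output depends only on $\theta$, so this case contributes equally to both.

*No switch occurs and $W$ is informed.* Fix the population, and let $\rho$ be the probability that a tuple is informed. Then $c$ is binomial with parameters $L$ and $\rho$, independently of $W$. The probability of no switch is at most $n^3\mathbb E[e^{-c}]\le n^3e^{-\rho L/2}$. Splitting at $\rho=8\ln n/L$ bounds the probability of this case by
$$\max\{8\ln n/L,\ 1/n\}=O(m\log n/n).$$

*No switch occurs and $W$ is uninformed.* Fix $W$ and any coins of the attacker, and let $S$ be the set of outputs on which it answers IN. At most $2^{2\ell}$ secrets violate Lemma 17(1) for some translate of $S$. Those outside $\Gamma(W)$ have total posterior probability at most $2^{-\ell}$.

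Consider any other secret in this case. In both experiments, the position of $x_{3-i}$ is uniform and independent of the population, $W$, $x_i$ and the switch decision. So the output lies in $S$ with probability within $\gamma$ of $|S|/2^\ell$. The contributions of this case therefore differ by at most $2\gamma+2^{-\ell}\le1/n$.

Thus each of $x_1,x_2$ is flagged with probability at most that of $y$ plus $O(m\log n/n)$. Summing over all members proves the inequality for the ideal version. Passing to the real mechanism adds $O(n^{-2})$. □
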